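# THE ATTAINABLE ACCURACY OF THE CONJUGATE GRADIENT METHOD FOR SLIGHTLY NON-SYMMETRIC, POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and preliminaries

The conjugate gradient (CG) method [7] is often applied without change to a real system

$$Ax=b$$

whose matrix is positive definite but not quite symmetric. Write $A_S=(A+A^t)/2$ and $A_N=(A-A^t)/2$. Let $0<\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A_S$, and let $\kappa=\lambda_n/\lambda_1$. Shin, Kim and Song [10] gave the convergence condition

$$\|A_N\|<\lambda_1\left(-1+\sqrt{1+\kappa^{-1}}\right),\tag{1.1}$$

with a contraction factor of the form $1-O(\kappa^{-1})$. They use what is now called the flexible formula for the search direction. It is natural to ask whether their theorem extends to the standard formula, and whether $\kappa$ can be replaced by $\sqrt\kappa$ in the rate. In this paper we show that neither extension is possible, however small $A_N$ is required to be. Our main result determines how much accuracy the standard method attains nevertheless.

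As in [10], we measure the error by $a_k=(r_k,A_S^{-1}r_k)$, where $r_k$ is the residual. We measure non-symmetry by any number $\eta>0$ such that

$$\|A_Nx\|^2\le\eta^2\lambda_1(x,A_Sx)\quad\text{for all }x.\tag{1.2}$$

This holds in particular if $\|A_N\|\le\eta\lambda_1$. Our results are as follows.

* The standard method can diverge for every $\eta>0$. Over normal matrices, the worst limit of the squared relative residual of its averaged iterates is exactly
$$\frac{\pi/\eta}{\sinh(\pi/\eta)},$$
whatever $\kappa$ is. This is a case of a sharp inequality that holds for all positive definite matrices, with a different measure of non-symmetry. For normal matrices and $\eta\le1$, the worst value of $\inf_k a_k/a_0$ is $\eta^{-3}e^{-\pi/\eta}$ up to absolute constants (Theorems 2.1, 2.2 and 3.1).
* For every matrix with $\eta\le1/8$, the standard method attains $a_k/a_0\le2\eta^{-2}e^{-1/\eta}$. It reaches $a_k/a_0\le e^{-L}$ in $O(\sqrt\kappa L)$ steps if $1\le L\le1/(4\eta)$ (Theorem 2.6). Without normality, the best constant in the exponent thus lies between $1$ and $\pi$. We do not determine it.
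* For $\kappa\ge1600$ and all sufficiently small $\epsilon=\|A_N\|/\lambda_1$, the method of [10] can need a number of steps of order $\kappa\log(1/\epsilon)$ to reach $a_k/a_0\le\epsilon^3$ (Theorem 3.2).

Condition (1.2) suits the difference equations that motivated [10]. Discretize $-u''+wu'$ on $(0,1)$, with constant $w$ and Dirichlet conditions, by central differences of width $h$. Then $\|A_Nx\|^2\le w^2(x,A_Sx)$ and $\lambda_1\ge8$, so $\eta=|w|/\sqrt8$ serves for every mesh. Condition (1.1) requires $w=O(h^3)$.

Residual minimizing methods converge for all positive definite matrices [4], but they are different iterations. The flexible method with inexact preconditioning is studied in [5, 9], and a preconditioner that changes at every step can make it as slow as steepest descent [8]. Stalling of the standard method under a non-symmetric preconditioner was observed numerically in [2]. The closest theory for the standard method is due to Greenbaum [6]. She relates a given number of perturbed CG steps to exact steps for a larger symmetric matrix. We share her idea of studying the scalar recurrence with the computed coefficients, but we know of no earlier determination of the limiting accuracy. We do not use the convergence proof of [10], which applies the Schwarz inequality to a non-symmetric form.

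Both methods have the form

$$p_0=r_0=b-Ax_0,\qquad \alpha_k=\frac{(p_k,r_k)}{(p_k,Ap_k)},$$

$$x_{k+1}=x_k+\alpha_kp_k,\qquad r_{k+1}=r_k-\alpha_kAp_k,\qquad p_{k+1}=r_{k+1}+\beta_kp_k.$$

With $\rho_k=\|r_k\|^2$, the *standard* and the *flexible* methods take, respectively,

$$\beta_k=\frac{\rho_{k+1}}{\rho_k}\qquad\text{and}\qquad\beta_k=-\frac{(r_{k+1},Ap_k)}{(p_k,Ap_k)}.$$

Arithmetic is exact, $r_0\ne0$, and the iteration stops if a residual vanishes. Put

$$u_k=p_k/\rho_k,\qquad U_k=\|u_k\|^2,\qquad m_k=(u_k,A_Su_k),\qquad\theta_k=\beta_k\rho_k/\rho_{k+1},$$

with $u_{-1}=0$ and $U_{-1}=0$.

**LEMMA 1.1.** *For both methods, $(u_k,r_k)=1$, $(u_k,r_{k+1})=0$, and*

$$r_{k+1}=r_k-Au_k/m_k,\qquad u_{k+1}=\theta_ku_k+r_{k+1}/\rho_{k+1}.$$

*For the standard method, $\theta_k=1$ and $U_k=\sum_{j\le k}\rho_j^{-1}$.*

*Proof.* The choice of $\alpha_k$ gives $(p_k,r_{k+1})=0$. Hence $(p_{k+1},r_{k+1})=\rho_{k+1}$, and there is no breakdown. The rest follows by substitution and the Pythagorean theorem. ∎

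For the standard method, the *averaged iterate* $U_k^{-1}\sum_{j\le k}x_j/\rho_j$ has residual $u_k/U_k$, whose squared norm is $1/U_k$. This average goes back to [7]. We define

$$\mathcal F=\lim_{k\to\infty}\frac1{U_k}=\Big(\sum_{k\ge0}\|r_k\|^{-2}\Big)^{-1},$$

with $\mathcal F=0$ if the iteration stops. If $\mathcal F>0$, then $\rho_k\ge\mathcal F$ for all $k$ and $\rho_k\to\infty$.

The next lemma belongs to the difference calculus on quadratic lattices (compare [1]). Fix $\delta>0$, and let

$$z_i=-\delta i^2\quad(i\ge0),\qquad y_i=-\delta i(i+1)\quad(i\ge-1).$$

A function $f$ on the nodes $z_i$ is called *admissible* if its divided differences $f[z_i,\dots,z_{i+l}]$ are non-negative for all $i,l\ge0$. Sums of admissible functions are admissible, and so are products, by Leibniz' rule. A smooth function on $(-\infty,0]$ is *absolutely monotone* if it and all its derivatives are non-negative. All its divided differences are then non-negative. For a function $F$ on $(-\infty,0]$, define

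$$F^+(z_i)=F(y_{i-1}),\qquad F^-(z_i)=F(y_i).$$

**LEMMA 1.2.** *If $F$ is absolutely monotone, then $H=(F^++F^-)/2$ and $Q=F^+F^-$ are admissible, and $H[z_0,\dots,z_l]=F[y_0,\dots,y_l]$.*

*Proof.* We have

$$z_{i+l}-z_i=-\delta l(2i+l),\qquad y_{i+l}-y_i=-\delta l(2i+l+1).\tag{1.3}$$

Let $F_{i,l}=F[y_i,\dots,y_{i+l}]$. The assertions on $H$ follow from

$$H[z_i,\dots,z_{i+l}]=\frac{iF_{i-1,l}+(i+l)F_{i,l}}{2i+l}\qquad(l\ge1).$$

For $l=1$ this is immediate from (1.3). If it holds for $l$, then the difference of its values at $i+1$ and $i$ is

$$\frac{i+l+1}{2i+l+2}(F_{i+1,l}-F_{i,l})+\frac{i}{2i+l}(F_{i,l}-F_{i-1,l})=-\delta(l+1)\{(i+l+1)F_{i,l+1}+iF_{i-1,l+1}\}.$$

Division by $z_{i+l+1}-z_i$ gives the formula for $l+1$.

For $f$ on the nodes $z_i$, define $\tilde f(y_i)=f[z_i,z_{i+1}]$ for $i\ge0$. By (1.3) and induction,

$$\tilde f[y_i,\dots,y_{i+l}]=(l+1)f[z_i,\dots,z_{i+l+1}].$$

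Now $\tilde Q=2F\tilde H$, and both factors have non-negative divided differences at consecutive nodes $y_i$. By Leibniz' rule so does $\tilde Q$. Since also $Q\ge0$, the function $Q$ is admissible. ∎

The last lemma of this section is a perturbed form of the identity $a_kU_k=(u_k,A^{-1}r_k)$, which holds in the symmetric case [7].

**LEMMA 1.3.** *Let $\lambda_1=1$ and assume (1.2). Put $\tau_k=U_k/m_k\in[\kappa^{-1},1]$ and $X_k=\sqrt{a_kU_k}$. For both methods,*

$$\left|\sqrt{a_{k+1}/a_k}-\sqrt{1-\tau_k/X_k^2}\right|\le\eta\tau_k/X_k.\tag{1.4}$$

*Moreover, there are numbers $\sigma_k$ with $\sigma_0=1/2$ such that*

$$|X_k-\sigma_k|\le\tfrac12,\qquad|\sigma_{k+1}-\sigma_k|\le\eta\tau_k+|\theta_k-1|\sqrt{U_ka_{k+1}}.\tag{1.5}$$

*Proof.* Let $|x|_*^2=(x,A_S^{-1}x)\le\|x\|^2$. By transposition, (1.2) gives $|A_Nx|_*\le\eta\|x\|$. The vector $\hat r=r_k-A_Su_k/m_k$ satisfies

$$|\hat r|_*^2=a_k-1/m_k,\qquad|r_{k+1}-\hat r|_*\le\eta\sqrt{U_k}/m_k.$$

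This proves (1.4). Define $\sigma(u,r)\ge0$ by

$$\sigma(u,r)^2=\|u\|^2|r|_*^2-(u,A_S^{-1}r)+\tfrac14=\|u\|^2\Big|r-\frac{u}{2\|u\|^2}\Big|_*^2+\frac14\Big(1-\frac{|u|_*^2}{\|u\|^2}\Big),$$

and let $\sigma_k=\sigma(u_k,r_k)$. The first expression gives $\sigma_0=1/2$ and $(X_k-\frac12)^2\le\sigma_k^2\le(X_k+\frac12)^2$. Together with Lemma 1.1, it also gives

$$\sigma_k=\sigma(u_k,\hat r),\qquad\sigma_{k+1}=\sigma(u_k,\theta_kr_{k+1}).$$

The second expression shows that $\sigma(u,\cdot)$ has Lipschitz constant $\|u\|$ in the norm $|\cdot|_*$. Hence (1.5) holds. ∎

## 2. Accuracy proofs

This section concerns the standard method. Let

$$\phi(t)=\frac{\pi t}{\sinh\pi t}=\prod_{i\ge1}\Big(1+\frac{t^2}{i^2}\Big)^{-1}.$$

Our main result is the following.

**THEOREM 2.1.** *Let $A$ be positive definite, and let $\delta>0$ satisfy*

$$(Ax,A_Nx)\le\delta\,(Ax,x)\quad\text{for all }x.\tag{2.1}$$

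*Then*

$$\mathcal F\le\phi\big(\sqrt{\lambda_1/\delta}\,\big)\,\|r_0\|^2.$$

*If $A$ is normal, then*

$$\mathcal F\le\big(r_0,\phi(\sqrt{A_S/\delta}\,)\,r_0\big).\tag{2.2}$$

*If $A$ is normal and $A_N^tA_N=\delta A_S$, then equality holds in (2.2) for every $r_0$.*

Every positive definite matrix satisfies (2.1) for some $\delta$. If $A$ is normal, then $(Ax,A_Nx)=\|A_Nx\|^2$, so (2.1) is the same as (1.2) with $\delta=\eta^2\lambda_1$.

The equality case contains $A=-Z^2+\sqrt\delta\,Z$ for every invertible skew-symmetric $Z$. For example, $Z$ may be a central difference matrix of even order. For these discrete convection-diffusion operators the method diverges from every $r_0\neq0$, and (2.2) gives the limit of the averaged residual norms in closed form.

For the iterates themselves we obtain the next estimate.

**THEOREM 2.2.** *If $A$ is normal and (1.2) holds with $\eta\le1$, then*

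$$a_k\le20\,\eta^{-2}\phi(1/\eta)\,a_0\quad\text{for some }k.$$

We compare the iteration with a scalar recurrence at the nodes $y_i$, and then take a divided difference at the nodes $z_i$. Fix $k\ge1$ with $r_0,\dots,r_k\ne0$. For $y\le0$, consider

$$\omega_{-1}=1,\qquad\chi_j=\rho_j(\omega_j-\omega_{j-1})\quad(0\le j\le k),\qquad\chi_{j+1}=\chi_j-y\,\omega_j/m_j\quad(0\le j<k),\tag{2.3}$$

with one of the end conditions

$$\text{(a)}\ \ \omega_k=0,\qquad\qquad\text{(b)}\ \ \chi_k=0.$$

**LEMMA 2.3.** *In either case (2.3) has a unique solution, and every $\omega_j$ is an absolutely monotone function of $y$.*

*Proof.* The vector $\omega=(\omega_0,\dots,\omega_{k-1})^t$ must solve $(B-yD)\omega=(\rho_0,0,\dots,0)^t$. Here $D=\operatorname{diag}(1/m_j)$, and $B$ is the symmetric matrix of the form

$$\rho_0\omega_0^2+\sum_{j=1}^{k-1}\rho_j(\omega_j-\omega_{j-1})^2,$$

with $\rho_k\omega_{k-1}^2$ added in case (a). The matrix $B-yD$ is positive definite with non-positive off-diagonal entries, so its inverse is entrywise non-negative. Thus $\omega\ge0$, and its $l$th derivative is $l!\{(B-yD)^{-1}D\}^l\omega\ge0$. Finally, $\omega_k$ is either $0$ or $\omega_{k-1}$. ∎

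Let $E_s=e^{-sA/2}$, so that $\|E_sx\|^2\le e^{-\lambda_1s}\|x\|^2$ for $s\ge0$. For $z\le0$, define

$$P=\int_0^\infty e^{zs}E_s^tE_s\,ds,\qquad C=\int_0^\infty e^{zs}E_s^tA_SE_s\,ds,\qquad K=\int_0^\infty e^{zs}E_s^tA_NE_s\,ds.$$

Then $K$ is skew-symmetric and $PA=C+K$. Integrating the derivative of $e^{zs}E_s^tE_s$ gives $C=I+zP$. Put

$$e_j=(r_j,Pr_j),\qquad c_j=(u_j,Cu_j),\qquad g_j=\delta c_j-(Au_j,Ku_j).$$

By (2.1) with $x=E_su_j$, the function $g_j(z)$ is the integral of $e^{zs}$ against a non-negative function. It is therefore absolutely monotone.

**LEMMA 2.4.** *Let $\Omega_j=\sum_{l=j}^{k-1}\omega_l^+\omega_l^-/m_l$. At every node $z=z_i$,*

$$(r_0,Cr_0)=\frac{\rho_0}{2}(\omega_0^++\omega_0^-)+\Pi_k+z\sum_{j<k}\frac{\Omega_j+\Omega_{j+1}}{m_j}\,g_j,\tag{2.4}$$

*where $\Pi_k=c_k\chi_k^+\chi_k^-$ in case (a) and $\Pi_k=z\,e_k\,\omega_k^+\omega_k^-$ in case (b).*

*Proof.* The superscripts $\pm$ denote evaluation at $y=z\pm\nu$, where $\nu=\delta i$ and $\nu^2=-\delta z$. Let $J_j=(u_j,Kr_j)=(u_{j-1},Kr_j)$. Then

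$$J_0=0,\qquad J_{j+1}-J_j=(Au_j,Ku_j)/m_j.\tag{2.5}$$

For $0\le j\le k$, put

$$v_j^\pm=\omega_j^\pm r_j-\chi_j^\pm u_j,\qquad S_j=\omega_j^+\chi_j^-+\omega_j^-\chi_j^+,\qquad Y_j=\omega_j^+\chi_j^--\omega_j^-\chi_j^+.$$

With $h_j=z(u_j,Pr_j)+\frac12$, define

$$\Pi_j=z(v_j^+,Pv_j^-)+U_j\chi_j^+\chi_j^--\tfrac12S_j=z\,e_j\,\omega_j^+\omega_j^--h_jS_j+c_j\chi_j^+\chi_j^-.$$

For $j=k$ this agrees with the statement.

Replace $(u_j,\omega_j^\pm)$ by $(u_{j-1},\omega_{j-1}^\pm)$, keeping $r_j$ and $\chi_j^\pm$. By Lemma 1.1 and (2.3), this changes none of $v_j^\pm$, $Y_j$ and $U_j\chi_j^+\chi_j^--\frac12S_j$. Hence it does not change $\Pi_j$. In particular,

$$\Pi_0=ze_0-\tfrac12(\chi_0^++\chi_0^-)=(r_0,Cr_0)-\tfrac{\rho_0}{2}(\omega_0^++\omega_0^-).$$

To pass from $j$ to $j+1$, we may therefore hold $u_j$ and $\omega_j^\pm$ fixed and change only $r$ and $\chi^\pm$. Let $\Delta$ denote the resulting increment, and let a bar denote the mean of the old and new values. We drop the index $j$. Since $(u,\bar r)=\frac12$ and $PA=I+zP+K$,

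$$m\Delta e=-2(\bar h-\bar J),\qquad m\Delta h=-zc.$$

By (2.3),

$$m\Delta S=-2z\omega^+\omega^-,\qquad m\Delta Y=2\nu\omega^+\omega^-,\qquad m\Delta(\chi^+\chi^-)=-z\bar S-\nu\bar Y.$$

Using $\Delta(hS)=\bar h\Delta S+\bar S\Delta h$, we get

$$m\Delta\Pi=2z\omega^+\omega^-\bar J-\nu c\bar Y.$$

Both end conditions give $Y_k=0$, so $Y_j=-2\nu\Omega_j$. Thus

$$\Pi_{j+1}-\Pi_j=z(\Omega_j-\Omega_{j+1})(J_j+J_{j+1})-z(\Omega_j+\Omega_{j+1})\,\delta c_j/m_j.$$

Since $J_0=\Omega_k=0$, summation by parts gives

$$\sum_{j<k}(\Omega_j-\Omega_{j+1})(J_j+J_{j+1})=\sum_{j<k}(\Omega_j+\Omega_{j+1})(J_{j+1}-J_j).$$

Now (2.4) follows from (2.5). ∎

For $M\ge1$, define $\Lambda_Mf=(M!)^2\delta^Mf[z_0,\dots,z_M]$. Lagrange's formula gives

$$\Lambda_Mf=f(z_0)+2\sum_{i=1}^M(-1)^iw_if(z_i),\qquad w_i=\frac{(M!)^2}{(M-i)!\,(M+i)!}.\tag{2.6}$$

The weights decrease with $i$, and $w_1\to1$ as $M\to\infty$. Put

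$$\Gamma_M=\Lambda_M(r_0,Cr_0),\qquad\Phi_M(\lambda)=\prod_{i=1}^M\Big(1+\frac{\lambda}{\delta i^2}\Big)^{-1}.$$

**LEMMA 2.5.** *For either end condition,*

$$\Lambda_M\Pi_k\le\Gamma_M\le\Phi_M(\lambda_1)\rho_0.$$

*If $A$ is normal, then $\Gamma_M=(r_0,\Phi_M(A_S)r_0)$. If all $g_j$ vanish, then in case (a)*

$$\Gamma_M\le\Lambda_M\Pi_k+\rho_0/(M+1).$$

*Proof.* Since $z_0=0$, we have $(zf)[z_0,\dots,z_M]=f[z_1,\dots,z_M]$. Thus $\Lambda_Mf\ge0$ and $\Lambda_M(zf)\ge0$ for admissible $f$. By Lemmas 1.2 and 2.3, both $\omega_0^++\omega_0^-$ and the sum over $j$ in (2.4) are admissible. Hence $\Lambda_M\Pi_k\le\Gamma_M$.

Next, $C=I+zP$ gives

$$\Gamma_M=\int_0^\infty\Lambda_M(ze^{zs})\,\|E_sr_0\|^2\,ds.$$

The kernel $\Lambda_M(ze^{zs})$ is non-negative, and its integral against $e^{-\lambda s}$ is $\Lambda_M(z/(\lambda-z))=\Phi_M(\lambda)$. This proves $\Gamma_M\le\Phi_M(\lambda_1)\rho_0$. It also proves the formula for normal $A$, since then $E_s^tE_s=e^{-sA_S}$.

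If all $g_j$ vanish, then (2.4) and Lemma 1.2 give

$$\Gamma_M-\Lambda_M\Pi_k=\rho_0(M!)^2\delta^M\omega_0[y_0,\dots,y_M].$$

Expand $\omega_0(y_0)$ by Newton's formula with the nodes in the order $y_M,\dots,y_0$. All terms are non-negative, and the last is $M!\,(M+1)!\,\delta^M\omega_0[y_0,\dots,y_M]$. Since $\omega_0(0)=1-U_0/U_k\le1$ in case (a), the last assertion follows. ∎

*Proof of Theorem 2.1.* The upper bounds are trivial if the iteration stops. In the equality case all $g_j$ vanish, so (2.5) gives $(u_j,Kr_{j+1})=J_{j+1}>0$, and the iteration cannot stop. We may thus assume that it never stops.

We use end condition (a) and claim that, for fixed $M$,

$$\lim_{k\to\infty}\Lambda_M\Pi_k=\mathcal F.\tag{2.7}$$

At $y=0$ all $\chi_j$ equal $-1/U_k$, so $\Pi_k(z_0)=1/U_k$. By (2.6), it remains to show that $\Pi_k(z_i)\to0$ for each $i\ge1$.

For $y\le0$, the numbers $\chi_j$ are non-decreasing in $j$, and $\chi_k=-\rho_k\omega_{k-1}\le0$. Hence

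$$\omega_j=\sum_{l=j+1}^k|\chi_l|/\rho_l\ge|\chi_k|(U_k-U_j).$$

Taking $j=-1$ gives $|\chi_k|U_k\le1$. Since $0\le c_k\le U_k$, we get $0\le\Pi_k(z_i)\le|\chi_k(y_i)|$. This tends to zero if $U_k\to\infty$.

Suppose instead that $U_k\le U$ for all $k$. Then $m_j\le\lambda_nU$, and

$$\rho_0\ge\chi_k-\chi_0=|y|\sum_{j=0}^{k-1}\frac{\omega_j}{m_j}\ge\frac{|y|\,|\chi_k|}{\lambda_nU}\sum_{l=1}^k\frac{l}{\rho_l}.$$

Also $\|r_{j+1}-r_j\|\le\|A\|/(\lambda_1\sqrt{U_0})$, so $\rho_l=O(l^2)$ and the last sum tends to infinity. Since $y_i<0$, again $\chi_k(y_i)\to0$. This proves (2.7).

Now let first $k\to\infty$ and then $M\to\infty$ in Lemma 2.5. Since $\Phi_M(\lambda)\to\phi(\sqrt{\lambda/\delta})$, all assertions follow. ∎

*Proof of Theorem 2.2.* Take $\delta=\eta^2\lambda_1$, and assume that the iteration never stops. Define polynomials in $y$ by

$$R_0=1,\qquad W_j=\sum_{l\le j}R_l/\rho_l,\qquad R_{j+1}=R_j-yW_j/m_j.$$

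As a polynomial in $-y$, each $R_j$ has non-negative coefficients and constant term $1$. Thus $(R_j(y)-1)/|y|$ is non-decreasing in $|y|$ for $y<0$. Also $U_j\le W_j\le U_jR_j$ for such $y$, so

$$R_j+|y|/\lambda_n\le R_{j+1}\le(1+|y|/\lambda_1)R_j.$$

Hence there is a first $k$ with $R_k(y_1)\ge4$, and $R_k(y_1)\le4(1+2\eta^2)\le12$.

We use end condition (b) with this $k$. The quantity $\omega_jR_j-\chi_jW_j$ is independent of $j$ and equals $1$, so $\omega_k=1/R_k$. By (2.6),

$$\Lambda_M\Pi_k=2\delta\sum_{i=1}^M(-1)^{i-1}w_it_i,\qquad t_i=\frac{i^2e_k(z_i)}{R_k(y_{i-1})R_k(y_i)}.$$

Since $e_k(z_i)$ decreases with $i$,

$$\frac{t_{i+1}}{t_i}\le\frac{(i+1)^2R_k(y_{i-1})}{i^2R_k(y_{i+1})}.$$

For $i=1$ this is at most $2/5$, because $R_k(y_2)\ge10$. For $i\ge2$, write $R_k(y_{i-1})=1+\gamma i(i-1)$ with $\gamma\ge3/2$. Then $R_k(y_{i+1})\ge1+\gamma(i+1)(i+2)$, so the denominator exceeds the numerator by at least $(2i+1)(\gamma i(i+1)-1)>0$. The terms of the alternating sum therefore decrease, and

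$$\Lambda_M\Pi_k\ge\tfrac65\,\delta w_1t_1.$$

By normality, $e_k(z_1)=(r_k,(A_S+\delta I)^{-1}r_k)\ge a_k/2$, so $t_1\ge a_k/24$. Letting $M\to\infty$ in Lemma 2.5, we obtain

$$\delta a_k/20\le\big(r_0,\phi(\sqrt{A_S/\delta}\,)r_0\big)\le\lambda_1\phi(1/\eta)\,a_0.$$

The last step holds because $t^2\phi(t)$ decreases for $t\ge1$: its logarithmic derivative is $3/t-\pi\coth\pi t<0$. ∎

For a non-normal matrix, (2.1) may require a value of $\delta$ much larger than $\eta^2\lambda_1$. The next theorem assumes only (1.2), and it also bounds the number of steps.

**THEOREM 2.6.** *Let $A$ be positive definite, and let (1.2) hold with $\eta\le1/8$. Then*

$$a_k\le2\eta^{-2}e^{-1/\eta}a_0\quad\text{for some }k.$$

*If $1\le L\le1/(4\eta)$, then $a_k\le e^{-L}a_0$ for some $k\le\lceil6\sqrt\kappa\,L\rceil$.*

By scaling we assume $\lambda_1=1$. In the notation of Lemma 1.3, let $T_k=\sum_{j<k}\tau_j$ and $\xi_k=1+\eta T_k$.

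**LEMMA 2.7.** *We have $X_k\le\xi_k$ and $\sqrt{m_k\rho_k}\le\sqrt\kappa+\eta k$.*

*Proof.* The first inequality follows from (1.5) with $\theta_k=1$. For the second, put $m=(u,A_Su)$ and define $\mu_\pm(u,r)\ge0$ by

$$\mu_\pm(u,r)^2=m\|r\|^2\pm(A_Su,r)+\frac\kappa4=m\Big\|r\pm\frac{A_Su}{2m}\Big\|^2+\frac14\Big(\kappa-\frac{\|A_Su\|^2}{m}\Big).$$

The last term is non-negative, so $\mu_\pm(u,\cdot)$ has Lipschitz constant $\sqrt m$. Substitution gives

$$\mu_-(u_k,r_k)=\mu_+(u_k,r_k-A_Su_k/m_k),\qquad\mu_-(u_{k+1},r_{k+1})=\mu_+(u_k,r_{k+1}).$$

Hence $\mu_-(u_k,r_k)$ grows by at most $\|A_Nu_k\|/\sqrt{m_k}\le\eta$ at each step. Its initial value is $\sqrt\kappa/2$. Finally, $(A_Su_k,r_k)\le\sqrt{\kappa m_k\rho_k}$ gives $\sqrt{m_k\rho_k}\le\mu_-(u_k,r_k)+\sqrt\kappa/2$. ∎

*Proof of Theorem 2.6.* By (1.4),

$$a_{j+1}\le a_j\exp(-\tau_j\psi(X_j)),\qquad\psi(X)=X^{-2}(1-2\eta X).\tag{2.8}$$

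The function $\psi$ decreases on $(0,1/\eta]$. Unless the iteration stops earlier, there is a first $k$ with $\xi_k\ge1/(2\eta)$, and then $\xi_k\le1/(2\eta)+\eta\le33/(64\eta)$. By Lemma 2.7,

$$\frac{a_k}{a_0}\le\exp\Big(-\frac1\eta\int_1^{\xi_k}\psi(X)\,dX\Big)=\xi_k^2\exp\Big(-\frac1\eta+\frac1{\eta\xi_k}\Big)\le2\eta^{-2}e^{-1/\eta}.$$

For the second assertion, suppose that $a_j>e^{-L}a_0$ for all $j\le k$. We show that $k<6\sqrt\kappa L$. By Lemma 2.7,

$$\ell_j:=\sum_{i<j}\frac{\tau_i}{X_i^2}\ge\frac1\eta\Big(1-\frac1{\xi_j}\Big)=\frac{T_j}{\xi_j}.$$

If $1\le j\le k$ and $\xi_{j-1}<2$, then $1-2\eta X_i\ge1/2$ for $i<j$. So (2.8) gives $\ell_j<2L\le1/(2\eta)$, and therefore $\xi_j<2$. By induction, $\ell_k<2L$ and $T_k<4L$.

Let $d_j=(u_j,A_S^{-1}r_j)\le X_j$. Then $d_0=a_0/\rho_0$, and

$$d_{j+1}-d_j=\frac{a_{j+1}}{\rho_{j+1}}-\frac{(u_j,A_S^{-1}Au_j)}{m_j}\ge\frac{a_{j+1}}{\rho_{j+1}}-(1+\eta)\tau_j.$$

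Thus $\sum_{j\le k}a_j/\rho_j\le1+(1+2\eta)T_k\le6L$. Since $1/(m_j\rho_j)=(a_j/\rho_j)(\tau_j/X_j^2)$, Lemma 2.7 and the Schwarz inequality give

$$\frac1\eta\log\Big(1+\frac{\eta k}{\sqrt\kappa}\Big)\le\sum_{j<k}\frac1{\sqrt{m_j\rho_j}}\le\sqrt{12}\,L.$$

By convexity, $e^{\sqrt{12}\,x}-1<6x$ for $0<x\le1/4$. Taking $x=\eta L$ gives $k<6\sqrt\kappa L$. ∎

## 3. Lower bound proofs

The first example shows that, for every $\kappa$, Theorem 2.1 is sharp and Theorem 2.2 is sharp within a factor of $40$. It also shows that no positive bound on $\|A_N\|$ in terms of $\lambda_1$ and $\lambda_n$ guarantees convergence of the standard method.

**THEOREM 3.1.** *Let $\eta>0$, $\lambda_1>0$, $\kappa\ge1$, and*

$$A=\lambda_1\begin{pmatrix}1&-\eta&0\\ \eta&1&0\\0&0&\kappa\end{pmatrix},\qquad r_0=(1,0,0)^t.$$

*Then $A$ is normal, $\|A_N\|=\eta\lambda_1$, and the standard method satisfies*

$$\mathcal F=\phi(1/\eta)\|r_0\|^2,\qquad\inf_ka_k\ge\tfrac12\eta^{-2}\phi(1/\eta)\,a_0,\qquad\|r_k\|\to\infty.$$

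*Proof.* The vectors $r_k$ and $u_k$ stay in the plane of the first two coordinates. Identify it with $\mathbf C$, so that $A$ acts as multiplication by $\lambda_1(1+\mathrm i\eta)$. By Lemma 1.1 and induction,

$$\overline{u_k}\,r_k=1-\mathrm ik\eta,\qquad\overline{u_k}\,r_{k+1}=-\mathrm i(k+1)\eta.$$

Taking absolute values gives, for $k\ge1$,

$$U_k=\prod_{j=1}^k\Big(1+\frac1{j^2\eta^2}\Big),\qquad\frac{a_k}{a_0}=\rho_k=k^2\eta^2\phi(1/\eta)\prod_{j\ge k}\Big(1+\frac1{j^2\eta^2}\Big).$$

This proves the first and third assertions. The last product is at least

$$\eta^{-4}\sum_{k\le j<l}\frac1{j^2l^2}\ge\eta^{-4}\sum_{j\ge k}\frac1{j^2(j+1)}\ge\frac{\eta^{-4}}2\sum_{j\ge k}\Big(\frac1{j^2}-\frac1{(j+1)^2}\Big)=\frac{\eta^{-4}}{2k^2}.$$

This gives the bound on $a_k$ for $k\ge1$. It holds for $k=0$ because $t^2\phi(t)\le1$. ∎

The second example concerns the method of [10]. Crowder and Wolfe [3] showed that CG on a symmetric problem may converge only linearly if its first direction is wrong. We make an arbitrarily small fixed $A_N$ produce such a direction from the usual start.

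**THEOREM 3.2.** *Let $\kappa\ge1600$. There are a skew-symmetric $3\times3$ matrix $Z$ with $\|Z\|=1$, a vector $r_0$, and a constant $c>0$, all depending only on $\kappa$, with the following property. For all sufficiently small $\epsilon>0$, the flexible method for $A=\operatorname{diag}(1,1,\kappa)+\epsilon Z$ satisfies*

$$a_k\ge c\,\epsilon^2(1-26/\kappa)^ka_0\qquad(0\le k\le c/\epsilon).$$

*Proof.* The flexible formula gives $(p_{k+1},Ap_k)=0$, so $(p_k,Ap_k)=(p_k,Ar_k)$ for all $k$, as noted in [10]. Hence $(r_k,Ap_k)=(p_k,Ap_k)+2(r_k,A_Np_k)$, and

$$(r_{k+1},r_k)=-\frac{2(r_k,A_Nu_k)}{m_k},\qquad\theta_k=1-\frac{(r_{k+1},r_k)}{\rho_{k+1}}.\tag{3.1}$$

Take $r_0=(\sqrt\kappa,0,-1)^t$. For $\epsilon=0$ we have $r_2=0$, the vectors $r_1$ and $p_1$ span the plane of the first and third coordinates, and $p_1$ is a multiple of $q=(\sqrt\kappa,0,1)^t$.

The first two steps depend smoothly on $\epsilon$. Hence $r_2=\epsilon v+O(\epsilon^2)$, where $v\perp q$ depends linearly on $Z$. By (3.1), the inner product of $v$ with the unperturbed $r_1$ is a fixed non-zero multiple of $Z_{13}$.

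Next, $r_2$ is obtained by applying to $r_0$ a polynomial in $A$ whose coefficients differ by $O(\epsilon)$ from those of $(1-\lambda)(1-\lambda/\kappa)$. This change of coefficients does not affect the second coordinate to first order. So the second coordinate of $v$ is $-Z_{21}(1-\kappa^{-1})\sqrt\kappa$.

It follows that $Z\mapsto v$ maps onto $q^\perp$. Choose $Z$ of norm one such that $v$ is a non-zero multiple of $v_0=(-\kappa^{-1/2},1,1)^t$. Then $p_2/\epsilon$ tends to the same multiple of

$$p=v_0-\frac{(v_0,A_Sq)}{(q,A_Sq)}\,q=v_0-\frac{\kappa-1}{2\kappa}\,q.$$

We have $\|p\|^2\ge(\kappa+6)/4$, $\|v_0\|^2=2+\kappa^{-1}$ and $(v_0,A_S^{-1}v_0)=1+2\kappa^{-1}$. Thus

$$\lim_{\epsilon\to0}X_2^2=\frac{\|p\|^2\,(v_0,A_S^{-1}v_0)}{\|v_0\|^4}>\frac\kappa{16}.$$

We now apply Lemma 1.3 with $\eta=\epsilon$ small. Suppose that $k\ge2$ and $|\sigma_k-\sigma_2|\le1$. Then $|X_k-X_2|\le2$, so $X_k\ge\sqrt\kappa/4-2\ge\sqrt\kappa/5$. By (1.4),

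$$a_{k+1}\ge(1-26/\kappa)a_k,\qquad\sqrt{U_ka_{k+1}}\le X_k+\epsilon.\tag{3.2}$$

In particular, $\rho_{k+1}\ge a_{k+1}\ge\rho_k/(2\kappa)$. Since $m_k\ge U_k\ge1/\rho_k$, (3.1) gives

$$|\theta_k-1|\le2\epsilon\rho_k/\rho_{k+1}\le4\kappa\epsilon.$$

By (1.5), $|\sigma_{k+1}-\sigma_k|\le c_1\epsilon$, where $c_1$ depends only on $\kappa$. By induction, (3.2) holds for $2\le k\le1/(c_1\epsilon)$. Since $a_1$ and $a_2/\epsilon^2$ have positive limits as $\epsilon\to0$, the theorem follows. ∎

For $\kappa\ge1600$, no tightening of the positive bound in (1.1) can therefore give the flexible method an estimate $a_k\le c_2\gamma^ka_0$ with $\gamma<1-26/\kappa$, where $c_2$ and $\gamma$ depend only on $\kappa$. In this sense the order of the rate in [10] is best possible. On the same example with small $\epsilon$, the flexible method needs at least $(\kappa/27)\log(1/\epsilon)$ steps to reach $a_k\le\epsilon^3a_0$. By Theorem 2.6, the standard method needs at most $\lceil18\sqrt\kappa\log(1/\epsilon)\rceil$.
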